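# EXACT IDENTIFICATION THRESHOLDS FOR MOMENT-BASED SELECTION OF RANDOM EFFECTS UNDER GENERIC DESIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The moment-based loss of Ahn, Zhang, and Lu (2012) learns the covariance of the random effects from products of distinct residuals within a subject. We ask how many products are needed before the set of important random effects is determined at all, when the covariates vary continuously from one measurement to the next. Suppose at most $s$ of $q\ge 2s$ candidates are important, with arbitrary correlations. For $m\ge2$ subjects with $n$ measurements each, the set is identified for almost every design if and only if $mn(n-1)\ge 2s(s+1)$, however large $q$ is. We also give the exact criterion for unequal numbers of measurements. If only some pairs of measurements are usable, the threshold is still $s(s+1)$ pairs, provided no measurement lies in more than $s$ of them. Without sparsity, the moment equations generically have the largest rank that counting allows whenever no measurement lies in more than $(q+1)/2$ pairs, and this bound is sharp for $q\ge3$. In dual form, this proves the minimum degree conjecture of Krivelevich, Lew, and Michaeli on graph rigidity, for every number of vertices and every dimension.

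*Key words and phrases:* Generic rank, graph rigidity, identifiability, linear mixed model, variance component selection.

## 1. Introduction

Longitudinal and clustered data are routinely analyzed with the linear mixed model (Laird and Ware (1982)). With $m$ subjects, the $i$th measured $n_i\ge2$ times, the model is

$$Y_{ij}=X_{ij}^T\beta+Z_{ij}^T\gamma_i+\varepsilon_{ij}\qquad(i=1,\ldots,m;\ j=1,\ldots,n_i).\tag{1.1}$$

Here $\gamma_i$ has mean zero and $q\times q$ covariance matrix $\Sigma=[\sigma_{kl}]$, and the errors have mean zero and are independent of $\gamma_i$. The $l$th random effect is *important* if $\sigma_{ll}>0$.

Ahn, Zhang, and Lu (2012) select important effects by regressing the product of the $j$th and $k$th residuals of a subject on $Z_{ij}^T\Sigma Z_{ik}$, for $j<k$, and then thresholding or shrinking the fit. Chen, Wang, and Yu (2026) develop moment-based selection for multiple responses. Since squared residuals are left out, the regression is valid whatever the error variances are. The theory of Ahn, Zhang, and Lu assumes that it is nondegenerate, which takes at least $q(q+1)/2$ products. This leaves a prior question open. With one hundred candidates of which at most five matter, how many subjects with different covariates must a study contain before those five are determined?

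The standard sufficient condition for identifiability in (1.1) requires a subject whose random-effects design has full column rank (Demidenko (2013); see also Wang (2013)). Hermann and Holzmann (2021) treat one measurement per subject. Botosaru and Powell (2026) express identification from finitely many covariate histories as a rank condition, and evaluate the generic rank for two measurements. With known error variances and no sparsity, the problem amounts to counting quadrics through generic subspaces, which Carlini, Catalisano, and Geramita (2012) solved.

Under sparsity, Pal and Vaidyanathan (2015) and Ramesh, Murthy, and Tyagi (2021) study support recovery for uncorrelated effects. For correlated effects, the theory of unions of subspaces (Lu and Do (2008)) shows that $s(s+1)$ *unstructured* generic linear measurements determine a matrix with $s$ nonzero rows. That argument does not apply here, because the $n_i(n_i-1)/2$ products of a subject are built from only $n_i$ vectors. Indeed, the count sometimes gives the wrong answer.

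We determine exactly when generic cross-products identify at most $s$ important effects among $q\ge2s$ candidates, for all $n_1,\ldots,n_m$. We also allow an arbitrary set of usable pairs, as is needed when errors are serially correlated, and obtain exact thresholds under a bound on the number of pairs per measurement. The tool for arbitrary pairs is an inequality for the linear dependencies among the linearized moment equations (Lemma A.2).

Without sparsity, the problem is dual to generic graph rigidity (Brakensiek et al. (2024); Jackson and Tanigawa (2025)). There our inequality proves a conjecture of Krivelevich, Lew, and Michaeli (2024) on graphs with $N$ vertices in dimension $d$. They proved it for $d=O(\sqrt N)$, and Jordán, Liu, and Villányi (2025) proved it for $N\ge29d$ and for $d\le3$. See also Haslegrave, Michaeli, and Nixon (2026) on complements of bounded-degree graphs.

Section 2 sets up the problem. Section 3 treats sparse selection, and Section 4 treats unrestricted covariance matrices. Examples follow in Section 5 and a discussion in Section 6. Proofs are collected in the Appendix.

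## 2. The Cross-Product Design

Index the $N=\sum_i n_i$ measurements by $u,v$. Let $z_v\in\mathbb R^q$ be the random-effect covariates of measurement $v$, and let the *design* $Z$ be the $N\times q$ matrix with rows $z_v^T$.

Let $\mathcal E$ be a set of unordered pairs of distinct measurements on the same subject whose errors are taken to be uncorrelated. Write $M=|\mathcal E|$, and let $\Delta$ be the largest number of pairs containing one measurement. We call $\mathcal E$ *complete* if it contains all within-subject pairs, so that $M=\sum_i\binom{n_i}2$. With $\widetilde Y_{uv}$ the product of two least squares residuals, the loss is

$$L_0(\Sigma)=\sum_{uv\in\mathcal E}\big(\widetilde Y_{uv}-z_u^T\Sigma z_v\big)^2.\tag{2.1}$$

For complete $\mathcal E$ this is (2.3) of Ahn, Zhang, and Lu (2012). It depends on $\Sigma$ only through

$$\mathcal A_Z(\Sigma)=(z_u^T\Sigma z_v)_{uv\in\mathcal E}.$$

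When the error covariance is otherwise unknown, no other method can do better. If $\mathcal A_Z(\Sigma)=\mathcal A_Z(\Sigma')$, pair $\Sigma$ with the error covariances $\tau I$, and $\Sigma'$ with $\tau I+Z_i(\Sigma-\Sigma')Z_i^T$, where $Z_i$ holds the rows of subject $i$ and $\tau$ is large. Both vanish on $\mathcal E$, and the two Gaussian models give the data the same law.

The linear map $\mathcal A_Z$ on symmetric matrices attains its largest rank for Lebesgue-almost every $Z$. We denote this *generic rank* by $\rho_q(\mathcal E)$, and the kernel by $\mathcal K(Z)$. Without sparsity, selection is no easier than estimation.

**Lemma 1.** *Suppose $\rho_q(\mathcal E)<\binom{q+1}2$. For almost every $Z$ and every $l$, there are covariance matrices $\Sigma,\Sigma'$ with $\sigma_{ll}=0<\sigma'_{ll}$ and $\mathcal A_Z(\Sigma)=\mathcal A_Z(\Sigma')$.*

For $1\le s\le q$, let $\mathcal P_s$ be the set of positive semi-definite matrices with at most $s$ important effects. We call $\mathcal E$ *$s$-selective* if, for almost every $Z$, any two members of $\mathcal P_s$ with the same image under $\mathcal A_Z$ have the same important effects.

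A statement about almost every $Z$ holds with probability one whenever the covariates have a joint density, whatever their dependence. A random intercept is also covered. Multiplying a row of $Z$ by a nonzero number leaves $\mathcal K(Z)$ unchanged, so every result remains true when the first column of $Z$ is fixed at one.

## 3. Selection of Sparse Random Effects

### 3.1. All within-subject pairs

**Theorem 1** (Exact Selection Threshold)**.** *Let $q\ge2s$ and let $\mathcal E$ be complete. Then $\mathcal E$ is $s$-selective if and only if*

$$M\ge s(s+1),\quad\text{and}\quad M-\binom{n_i}2\ge\binom{2s-n_i+1}2\ \text{ whenever } s<n_i<2s.\tag{3.1}$$

*If (3.1) holds, $\mathcal A_Z$ is one-to-one on $\mathcal P_s$ for almost every $Z$. If it fails, then on a nonempty open set of designs two members of $\mathcal P_s$ with disjoint nonempty sets of important effects have the same image.*

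The criterion does not involve $q$. Its second part limits what one long record can contribute. Within subject $i$, the column spaces of two disjoint sets of $s$ covariates share $2s-n_i$ dimensions. Only the other subjects can separate covariances on that shared space. The second part holds automatically when two subjects have more than $s$ measurements, which gives the following.

**Corollary 1.** *Let $q\ge2s$, $m\ge2$, and $n_i=n$ for all $i$. The complete set of pairs is $s$-selective if and only if $mn(n-1)\ge2s(s+1)$.*

### 3.2. Arbitrary sets of pairs

If errors at nearby visits may be correlated, the corresponding pairs must be removed from (2.1). The next theorem places no condition on the pattern that remains, apart from its size and $\Delta$.

**Theorem 2** (Selection from Arbitrary Pairs)**.** *Let $q\ge 2s$.*

(a) *If $M\ge s\max(s+1,\Delta)$, then $\mathcal A_Z$ is one-to-one on $\mathcal P_s$ for almost every $Z$.*

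(b) *If $\Delta\le s$, then $\mathcal E$ is $s$-selective if and only if $M\ge s(s+1)$.*

The term $s\Delta$ cannot be replaced by $(s-1)\Delta$. Take $s-1$ measurements and pair each with $\Delta$ others. Some nonzero $b$ supported on $s$ coordinates is orthogonal to their $s-1$ covariate vectors, and then $\mathcal A_Z(bb^T)=\mathcal A_Z(0)$.

### 3.3. Estimation

Under (3.1), or under Theorem 2(a), the proofs show that for almost every $Z$ the map $\mathcal A_Z$ is injective on each of finitely many subspaces whose union contains $\mathcal P_s-\mathcal P_s$. Hence $\|\mathcal A_Z(\Sigma-\Sigma')\|\ge c_Z\|\Sigma-\Sigma'\|_F$ on $\mathcal P_s$, with $c_Z>0$.

Suppose the $m$ covariate profiles are replicated independently $L$ times, with finite fourth moments and a fixed-effects design of full column rank. The vector $\bar Y$ of averaged products is then $\mathcal A_Z(\Sigma_o)+O_p(L^{-1/2})$, where $\Sigma_o\in\mathcal P_s$ is the true value. A minimizer $\widehat\Sigma$ of the loss over $\mathcal P_s$ satisfies

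$$c_Z\|\widehat\Sigma-\Sigma_o\|_F\le2\|\bar Y-\mathcal A_Z(\Sigma_o)\|.$$

Hard thresholding at a level $\nu\to0$ with $\sqrt L\,\nu\to\infty$ therefore selects consistently, even if the full regression is degenerate.

## 4. Unrestricted Covariance Matrices

By Lemma 1, selection without sparsity requires $\rho_q(\mathcal E)=\binom{q+1}2$. This is also the condition for (2.1) to have a unique minimizer over symmetric matrices for almost every design.

**Theorem 3** (Maximal Rank)**.** *If $\Delta\le(q+1)/2$, then*

$$\rho_q(\mathcal E)=\min\Big\{M,\binom{q+1}2\Big\}.$$

*For each $q\ge3$, the conclusion fails for some $\mathcal E$ with $\Delta=\lfloor(q+1)/2\rfloor+1$.*

For complete $\mathcal E$ the rank can be found with no restriction on $\Delta$. For a set $\mathcal J$ of subjects, let $h(\mathcal J)$ be the dimension of the space of quadratic forms on $\mathbb R^q$ that vanish on generic subspaces of dimensions $n_i$, $i\in\mathcal J$. It is computed by three rules.

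1. If some $n_i\ge q$, then $h=0$.
2. Otherwise, if no two of the $n_i$ sum to more than $q$, then $h=\{\binom{q+1}2-\sum_{i\in\mathcal J}\binom{n_i+1}2\}_+$.
3. Otherwise, $h$ is unchanged when $q$ and the two largest $n_i$ are each reduced by one.

Rule 2 is Theorem 3.2 of Carlini, Catalisano, and Geramita (2012), and is immediate for fewer than two subspaces. Rule 3 is their projection step (Remark 4.1). A vector common to two subspaces that together span $\mathbb R^q$ is in the kernel of every form vanishing on both, and can be factored out.

**Theorem 4** (Exact Rank)**.** *Let $\mathcal E$ be complete. If some $n_i>q$, then $\rho_q(\mathcal E)=\binom{q+1}2$. Otherwise,*

$$\binom{q+1}2-\rho_q(\mathcal E)=\max_{\mathcal J}\Big\{h(\mathcal J)-\sum_{i\notin\mathcal J}\binom{n_i}2\Big\}.\tag{4.1}$$

**Corollary 2.** *Let $\mathcal E$ be complete and $n_i=n\le q$ for all $i$. The generic rank is $\binom{q+1}2$ if and only if $mn(n-1)\ge q(q+1)$ and neither of the following holds:* (i) *$m=2$ and $n<q$;* (ii) *$m=3$ and $3n<2q-1$.*

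These results have a geometric meaning. A graph is *$d$-rigid* if, with its vertices placed generically in $\mathbb R^d$, every continuous motion that preserves edge lengths preserves all distances. By the duality of Brakensiek et al. (2024), in the form used by Jackson and Tanigawa (2025), a graph on $N\ge d+2$ vertices is $d$-rigid exactly when its set $\mathcal E$ of non-edges satisfies $\rho_{N-d-1}(\mathcal E)=|\mathcal E|$.

**Corollary 3** (Rigidity)**.** *Let $N>d\ge1$. Every graph on $N$ vertices with minimum degree at least $(N+d)/2-1$ and with at least $dN-\binom{d+1}2$ edges is $d$-rigid.*

The edge count is necessary for rigidity. Conjecture 1 of Krivelevich, Lew, and Michaeli (2024) is the special case in which it follows from a minimum degree of at least $2d-d(d+1)/N$. In the same way, Theorem 4 decides the generic rigidity of every complete multipartite graph in every dimension. The bipartite case is due to Bolker and Roth (1980).

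## 5. Examples

### 5.1. Numerical examples

Table 1 evaluates Theorem 1 and Corollary 2 for $q=100$.

Table 1. Least number of subjects that identifies the important effects among 100 candidates. An asterisk marks a value larger than counting suggests.

| Measurements per subject | 2 | 3 | 5 | 10 | 16 | 60 |
|---|---|---|---|---|---|---|
| $s=5$ | 30 | 10 | 3 | 1 | 1 | 1 |
| $s=10$ | 110 | 37 | 11 | 3 | 2* | 1 |
| No sparsity | 5050 | 1684 | 505 | 113 | 43 | 4* |

For an example with correlated errors, take six visits and discard adjacent pairs. Each subject supplies ten pairs and $\Delta=4$. By Theorem 2, three subjects are necessary and sufficient for $s=5$.

### 5.2. Real example

The Amsterdam data analyzed by Ahn, Zhang, and Lu (2012) show that a condition on the covariates is needed. Their model has a random intercept $z_0=1$ and a random slope for gender $z_4$, which is constant within subjects and takes two values $b_1,b_2$. Let $H$ be the symmetric matrix of the form $(z_4-b_1z_0)(z_4-b_2z_0)$. Then $Z_iHZ_i^T=0$ for every subject, and the entry of $H$ for the variance of the gender slope is one.

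Thus, at any positive definite $\Sigma$, that variance can be changed without changing the covariance of the data. The matrix $A_2$ in their Lemma 2 is singular for this design, for any number of subjects.

## 6. Discussion

For generic designs and $q\ge 2s$, the number of cross-products needed for selection is governed by the number of important effects and not by the number of candidates. The results concern identification, and give no bound on the constant $c_Z$ that controls precision. The lower bounds apply to the loss (2.1) and to models with unknown error variances. Under a common error variance, squared residuals carry further information.

Our sufficient conditions remain valid for $s<q<2s$, with the same proofs, but we have not determined the exact threshold in that range. Discrete covariates, and subject-level covariates other than the intercept, are not covered.

## Appendix

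We regard $\mathcal E$ as the edge set of a simple graph on $N$ vertices, with maximum degree $\Delta$. Every simple graph arises in this way. Fixed effects play no further role, so we reuse the letter $X$.

Call $Z$ *regular* if $\mathcal A_Z$ has rank $\rho_q(\mathcal E)$. Suppose $\rho_q(\mathcal E)<\binom{q+1}2$, and let $r\ge1$ be the largest rank of a matrix in $\mathcal K(Z)$ over all regular $Z$. Call $(Z,H)$ *extremal* if $Z$ is regular and $H\in\mathcal K(Z)$ has rank $r$.

Given an extremal $(Z,H)$, write $H=BJB^T$, where $B$ is $q\times r$ and $J$ is diagonal with entries $\pm1$. Put $\langle x,y\rangle=x^TJy$ and $W=ZB$. Rows of $N\times r$ matrices $W,X$ are written $w_v,x_v$. Then $W$ belongs to

$$\mathcal V=\{X:\langle x_u,x_v\rangle=0\text{ for all }uv\in\mathcal E\}.$$

Define

$$\mathcal D(X)=\big(\langle x_u,w_v\rangle+\langle w_u,x_v\rangle\big)_{uv\in\mathcal E},\qquad T=\ker\mathcal D,\qquad T^+=T+W\mathbb R^{r\times r},$$

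and let $\pi$ be the codimension of $T^+$ in $\mathbb R^{N\times r}$.

Let $\mathcal S$ be the space of symmetric $N\times N$ matrices $\Omega$ that are supported on $\mathcal E$ and satisfy $\Omega W=0$. These matrices have zero diagonal. The space $\mathcal S$ is the orthogonal complement of the range of $\mathcal D$, so

$$M=\operatorname{rank}\mathcal D+\dim\mathcal S.\tag{A.1}$$

The first lemma is a differentiation argument in the tradition of Terracini (1911). Sorting kernel elements by rank is also the starting point of Carlini, Catalisano, and Geramita (2012).

**Lemma A.1.** *The designs that occur in an extremal $(Z,H)$ form an open set. For every extremal $(Z,H)$:*

(a) *$\operatorname{rank}\mathcal D\le qr-\binom r2-1$ and $\pi\le(q-r)r$;*

(b) *there is a smooth map $\Psi$ from a neighborhood of $0$ in $T$ into $\mathcal V$, with $\Psi(X)=W+X+O(\|X\|^2)$;*

(c) *$\sum_{u,v}\Omega_{uv}\langle x_u,x'_v\rangle=0$ for all $\Omega\in\mathcal S$ and $X,X'\in T^+$.*

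**Proof.** For $Z'$ near $Z$, let $\Pi(Z')$ be the orthogonal projection onto $\mathcal K(Z')$. It is smooth because the rank is constant. The matrix $H(Z')=\Pi(Z')H$ has rank at least $r$ by continuity, and at most $r$ by the choice of $r$. This proves openness.

Near $H$, the symmetric matrices of rank $r$ form a manifold of dimension $qr-\binom r2$, onto which $B\mapsto BJB^T$ is a submersion. So $H(Z')=B(Z')JB(Z')^T$, where $B(Z')$ is a smooth function of $H(Z')$ and $B(Z)=B$. The map $\Phi(Z')=Z'B(Z')$ takes values in $\mathcal V$. Differentiating in a direction $\dot Z$ gives

$$\dot ZB+Z\dot B\in T.\tag{A.2}$$

Since $\dot ZB$ is arbitrary, $T+Z\mathbb R^{q\times r}=\mathbb R^{N\times r}$. As $T^+$ contains $ZB\mathbb R^{r\times r}$, we get $\pi\le(q-r)r$. Also, the range of $\mathcal D$ consists of the vectors

$$\mathcal D(ZA)=\mathcal A_Z(AJB^T+BJA^T),\qquad A\in\mathbb R^{q\times r}.$$

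The arguments of $\mathcal A_Z$ here form a space of dimension $qr-\binom r2$ that contains the kernel element $H$. This proves (a).

Now suppose $\dot ZB\in T$. By (A.2), $Z\dot B\in T$, which means that $\dot H\in\mathcal K(Z)$. Differentiating $\Pi(Z')\{H(Z')-H\}=0$ gives $\Pi(Z)\dot H=0$. Hence $\dot H=0$ and $\dot B=0$. With $B^-$ a left inverse of $B$, the map $\Psi(X)=\Phi(Z+XB^-)$ satisfies (b).

For $\Omega\in\mathcal S$, the quadratic form $Q(X)=\sum_{u,v}\Omega_{uv}\langle x_u,x_v\rangle$ vanishes on $\mathcal V$, and its kernel contains $W\mathbb R^{r\times r}$. For $X\in T$,

$$0=Q(\Psi(\epsilon X))=Q(\Psi(\epsilon X)-W)=\epsilon^2Q(X)+O(\epsilon^3).$$

Thus $Q$ vanishes on $T^+$, and polarization gives (c). ∎

Let $b_v$ be the dimension of the span of $\{w_u:uv\in\mathcal E\}$. The next lemma uses only part (c) above, so it also applies to any union of connected components of the graph.

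**Lemma A.2.** *We have $\dim\mathcal S\le(\pi/r)(\Delta-r/2)_+$. If $\mathcal S\ne0$, some edge $uv$ has $b_u+b_v\ge r$.*

**Proof.** Assume $\mathcal S\neq0$. Number the vertices $1,\ldots,N$ and set

$$F_v=\{x_v:X\in T^+,\ x_1=\cdots=x_{v-1}=0\},\qquad e_v=r-\dim F_v.$$

Then $\sum_ve_v=\pi$. A matrix whose only nonzero row is $x_v$ lies in $T$ if $x_v$ is orthogonal to $w_u$ for every neighbor $u$ of $v$. Hence $e_v\le b_v$.

Order the pairs $(u,v)$ with $u>v$ lexicographically. The *leading pair* of a nonzero $\Omega\in\mathcal S$ is the largest one with $\Omega_{uv}\ne0$. By Gaussian elimination, the set $\Lambda$ of leading pairs has $\dim\mathcal S$ elements. If $(u,v)$ leads $\Omega$, all rows after $u$ vanish. The last nonzero entry of row $u$ is in column $v$, and that of row $v$ is in column $u$.

Take $X,X'\in T^+$ vanishing before $u$ and before $v$, respectively. Lemma A.1(c) reduces to $\Omega_{uv}\langle x_u,x'_v\rangle=0$. So $F_u$ and $F_v$ are orthogonal for a nondegenerate form, and

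$$e_u+e_v\ge r\qquad\text{for }(u,v)\in\Lambda.\tag{A.3}$$

This proves the second assertion.

Let $\lambda_v$ be the number of leading pairs containing $v$, and choose one matrix for each of them. The $v$th rows of these matrices end in different columns, so they are linearly independent. Each row is a linear relation among at most $\Delta$ vectors that span $b_v$ dimensions. Therefore

$$\lambda_v\le\Delta-b_v\le\Delta-e_v.\tag{A.4}$$

In particular, $e_v<\Delta$ whenever $\lambda_v>0$, and so $r/2<\Delta$.

The function $f(x)=x/(\Delta-x)$ is increasing and convex on $[0,\Delta)$. By (A.4) and (A.3),

$$\pi\ge\sum_{v:\lambda_v>0}\lambda_vf(e_v)=\sum_{(u,v)\in\Lambda}\{f(e_u)+f(e_v)\}\ge2|\Lambda|f(r/2)=\frac{r\dim\mathcal S}{\Delta-r/2}.\qquad∎$$

We now encode sparsity by extra pairs. For $0\le a\le s$, let $\mathcal E_a$ be the disjoint union of $\mathcal E$ and a complete bipartite graph $K_{a,a}$ on $2a$ auxiliary vertices. Call $\mathcal E_a$ *deficient* if $\rho_{s+a}(\mathcal E_a)<\binom{s+a+1}2$.

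In the deficient case we apply the preceding notation to $\mathcal E_a$ in dimension $s+a$. Then $\mathcal D$, $T$, $\mathcal S$, and $\mathcal V$ split into a part for $\mathcal E$, with subscript 0, and a part for $K_{a,a}$, with subscript 1. The codimensions $\pi_0,\pi_1$ are defined for each part separately. Put

$$t=r/2\in(0,s],\qquad g(x)=xt-t(t-1)/2.$$

**Lemma A.3.** (a) *If no $\mathcal E_a$ is deficient, $\mathcal A_Z$ is one-to-one on $\mathcal P_s$ for almost every $Z$.*

(b) *If $\mathcal E_a$ is deficient, every extremal $(Z,H)$ has $\operatorname{rank}\mathcal D_0\le2g(s)-1$ and $\pi_0\le r(s-t)$.*

(c) *If $\mathcal E_s$ is deficient, every design in some nonempty open subset of $\mathbb R^{N\times2s}$ has a kernel element $\operatorname{diag}(H_1,H_2)$ that is extremal when the auxiliary vectors are the coordinate vectors. The ranks $r_1,r_2$ of its two $s\times s$ blocks satisfy*

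$$\operatorname{rank}\mathcal D_0\le2g(s)-1-(r_1-r_2)^2/4.$$

**Proof.** (a) Let $S,S'$ be sets of $s$ effects with $|S\setminus S'|=a$. A difference of matrices supported on $S$ and on $S'$ is supported on $S\cup S'$, and vanishes on the block $(S\setminus S')\times(S'\setminus S)$. These zeros are the equations of $K_{a,a}$ when the auxiliary vectors are the corresponding coordinate vectors.

An invertible change of coordinates preserves rank, and takes any $2a\le s+a$ independent vectors to those coordinate vectors. So if $\mathcal E_a$ is not deficient, full rank is attained with this choice of auxiliary vectors. It then holds for almost every $Z$. There are finitely many $S,S'$, and (a) follows.

(b) Let $r_1,r_2$ be the dimensions spanned by the $w_v$ on the two sides of $K_{a,a}$. The two spans are orthogonal, so $r_1+r_2\le r$ and $r_1r_2\le t^2$. The space $\mathcal S_1$ is the tensor product of the spaces of linear relations on the two sides. Hence

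$$\operatorname{rank}\mathcal D_1=a^2-(a-r_1)(a-r_2).$$

If $\mathcal S_1=0$, this is $a^2\ge ar-t^2$. Otherwise Lemma A.2 gives $r_1+r_2=r$, and in that case

$$\operatorname{rank}\mathcal D_1=ar-t^2+(r_1-r_2)^2/4.\tag{A.5}$$

In both cases $\operatorname{rank}\mathcal D_1\ge ar-t^2$. Subtracting this from the bound in Lemma A.1(a) gives

$$\operatorname{rank}\mathcal D_0\le2st-t^2+t-1=2g(s)-1.$$

Next, $\mathcal D_1(W_1A)$ lists the values of a bilinear form on the product of the two spans. These vectors therefore span at most $r_1r_2$ dimensions, and

$$\pi_1\ge\operatorname{rank}\mathcal D_1-r_1r_2\ge ar-2t^2.$$

Since $T^+\subseteq T_0^+\oplus T_1^+$, we have $\pi_0+\pi_1\le\pi\le(s+a-r)r$. Thus $\pi_0\le r(s-t)$.

(c) The open set comes from Lemma A.1 and the change of coordinates in (a). Here $\operatorname{rank}H_k\le r_k$, with $r_k$ as in (b), while $\operatorname{rank}H_1+\operatorname{rank}H_2=r\ge r_1+r_2$. So $\operatorname{rank}H_k=r_k$ and $r_1+r_2=r$, and (A.5) applies. ∎

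For complete $\mathcal E$ we bound $\operatorname{rank}\mathcal D_0$ one subject at a time. Set

$$c(n)=\begin{cases}\min\{\binom n2,\ g(n)\}&\text{if }t\le n-1,\\[2pt] \binom n2&\text{otherwise.}\end{cases}$$

Note that $c(2)=1$. The stratification in the next proof also appears in the study of orthogonal frames by Casabella and Sammartano (2025).

**Lemma A.4.** *If $\mathcal E$ is complete and $\mathcal E_a$ is deficient, then $\operatorname{rank}\mathcal D_0\ge\sum_ic(n_i)$.*

**Proof.** By Lemma A.1(b), $\mathcal V_0$ contains a manifold of dimension $\dim T_0$, so $\operatorname{rank}\mathcal D_0\ge\operatorname{codim}\mathcal V_0$. Since $\mathcal V_0$ is a product over subjects, it suffices to show that the $n$-tuples of mutually orthogonal vectors have codimension at least $c(n)$.

Consider tuples of rank $x$ whose isotropic members, those with $\langle w,w\rangle=0$, span $j$ dimensions. There are $x-j$ other members. The isotropic span is totally isotropic and lies in their nondegenerate orthogonal complement, so $j\le\min(x,r-x)$.

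Choose a basis among the members. It satisfies $\binom x2+j$ equations on its Gram matrix, and these are independent because the Gram map is a submersion on independent tuples. Each remaining member lies in a determined space of dimension $j$. The codimension is therefore at least

$$\binom x2+j+(n-x)(r-j).$$

If $x=n$, this is at least $\binom n2$. If $x\le n-1$, it is nonincreasing in $j$, and there are two cases.

For $x\le t$, it is at least $\phi_1(x)=\binom{x+1}2+(n-x)(r-x)$, which decreases on $[0,\min(t,n-1)]$. We have $\phi_1(t)=g(n)$, and $\phi_1(n-1)\ge\binom n2$ when $n-1\le t$.

For $t\le x\le\min(r,n-1)$, it is at least the concave function $\phi_2(x)=\binom x2+r-x+(n-x)x$. At the left endpoint, $\phi_2(t)=g(n)$. If $n-1\le r$, then $\phi_2(n-1)\ge\binom n2$. If $r\le n-2$, then $\phi_2(r)-g(n)=r(4n-3r-6)/8\ge0$. ∎

**Lemma A.5.** *If (3.1) holds and $0<t\le s$, then $\sum_ic(n_i)\ge2g(s)-1/8$.*

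**Proof.** The function $\theta(x)=1-(1-t/x)_+^2$ is nonincreasing for $x>0$. For $t\le n-1$, we have $\binom n2\theta(n-1)=nt-nt^2/(2n-2)\le g(n)$. Hence, for all $n\ge2$,

$$c(n)\ge\binom n2\theta(n-1).\tag{A.6}$$

Direct calculation also gives

$$\binom{x+1}2\theta(x)-g(x)=\frac t2\Big(1-\frac tx\Big)\ge0\quad(x\ge t),\qquad \binom{x+1}2-g(x)\ge-\frac18\quad(x\ge0).\tag{A.7}$$

We claim that any group of subjects with at least $\binom{x+1}2$ pairs has $\sum c(n_i)\ge g(x)-1/8$. For $x=0$ the right side is nonpositive. If all $n_i\le x+1$, the sum is at least $\binom{x+1}2\theta(x)$ by (A.6), and (A.7) applies. If some $n_i>x+1$, that subject alone contributes at least $\min\{\binom{x+1}2,g(x)\}$. This proves the claim.

If $c(n_i)\ge\binom{n_i}2\theta(s)$ for all $i$, then $\sum_ic(n_i)\ge s(s+1)\theta(s)\ge2g(s)$. Otherwise, take a subject $i$ for which this fails. It has $n_i>s+1$ by (A.6), and $c(n_i)=g(n_i)$. By (3.1), the claim applies to the other subjects with $x=(2s-n_i)_+$. Since $g$ is affine and increasing,

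$$\sum_k c(n_k)\ge g(n_i)+g(x)-1/8\ge2g(s)-1/8.\qquad∎$$

A kernel element need not be a difference of two members of $\mathcal P_s$. The last lemma deals with this. Its second case uses the sequential construction of Lovász, Saks, and Schrijver (1989).

**Lemma A.6.** *Suppose every design in a nonempty open subset of $\mathbb R^{N\times2s}$ has a kernel element $\operatorname{diag}(H_1,H_2)$ whose blocks both have rank $t\ge1$. Suppose also that either* (i) *$\mathcal E$ is complete, or* (ii) *$t=s$ and $\Delta\le s$. Then on some nonempty open set of designs the kernel contains a matrix $\operatorname{diag}(\Sigma_1,-\Sigma_2)$ with $\Sigma_1,\Sigma_2$ nonzero and positive semi-definite.*

**Proof.** Shrink the given set so that any $2s$ or fewer rows are linearly independent. Let $J_t=\operatorname{diag}(I_t,0_{s-t},-I_t,0_{s-t})$, and let $\mathcal X$ be the set of real $V$ with $\mathcal A_V(J_t)=0$.

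Each given kernel element is $GJ_tG^T$ for an invertible complex block-diagonal $G$. So $V=ZG$ is a complex solution of $\mathcal A_V(J_t)=0$. We show that $V$ is in the Zariski closure of $\mathcal X$.

In case (i), subjects can be treated separately, and only the $2t$ columns on which $J_t$ is nonzero are constrained. Suppose a subject has $k$ non-isotropic rows and its other rows span $j$ dimensions, so that $k+2j\le2t$. A real space of signature $(t,t)$ contains a totally isotropic subspace $U$ of dimension $j$, and $k$ mutually orthogonal non-isotropic vectors orthogonal to $U$.

By Witt's extension theorem, the rows of the subject are the image under a complex isometry of multiples of those $k$ vectors and of vectors in the complex span of $U$. Every such choice solves the equations. The real choices are Zariski dense among them, because the real isometry group is Zariski dense in the complex one.

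In case (ii), construct the rows in order. If vertex $v$ has $j\le s$ earlier neighbors, let its row be a free scalar times $J_s$ applied to the generalized cross product of their rows and $2s-1-j$ free vectors. This is a polynomial map with real coefficients whose values solve the equations. Its complex image contains $V$, since the rows of $V$ are nonzero and the earlier neighbors of each vertex are independent. So again $V$ is in the closure of $\mathcal X$.

Now let $\mathcal B$ be the set of matrices $VG^{-1}$ with $V\in\mathcal X$ and $G$ real, invertible, and block-diagonal. A polynomial vanishing on $\mathcal B$ also vanishes when $V$ is in the closure of $\mathcal X$ and $G$ is complex. It therefore vanishes on the given open set, and is zero. Thus $\mathcal B$ is semialgebraic and Zariski dense, so it has nonempty interior. For a design in $\mathcal B$, the real matrix $GJ_tG^T$ has the required form. ∎

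**Proof of Lemma 1.** Take a regular design and a nonzero $H$ in its kernel. Some $x$ has $x^THx\ne0$, so after an invertible change of coordinates $H_{ll}\ne0$. Thus the map $H\mapsto(\mathcal A_Z(H),H_{ll})$ has rank $\rho_q(\mathcal E)+1$ for one design, and hence for almost every design.

For such a design choose $H\in\mathcal K(Z)$ with $H_{ll}=1$. Let $\Sigma$ be the identity with its $l$th diagonal entry replaced by zero. Then $\Sigma'=\Sigma+\epsilon H$ is positive definite for small $\epsilon>0$, since the Schur complement at the $l$th entry is $\epsilon+O(\epsilon^2)$. ∎

**Proof of Theorem 1.** Suppose (3.1) holds. If some $\mathcal E_a$ were deficient, Lemmas A.5, A.4, and A.3(b) would give

$$2g(s)-1/8\le\operatorname{rank}\mathcal D_0\le2g(s)-1,$$

which is impossible. So Lemma A.3(a) applies.

Suppose (3.1) fails. Add subjects with two measurements one at a time, stopping just before (3.1) becomes true. It suffices to treat this larger study, since deleting subjects preserves equality of images and maps open sets of designs to open sets.

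We first show that almost every $N\times2s$ design has a nonzero block-diagonal kernel element, so that $\mathcal E_s$ is deficient. If $M<s(s+1)$, this follows by counting. Otherwise some subject has $s<n_i<2s$ and $M-\binom{n_i}2<\binom{k+1}2$, where $k=2s-n_i$. Split $Z_i=(Z_{i1},Z_{i2})$ into two blocks of $s$ columns. Generically there are $s\times k$ matrices $P_1,P_2$ of rank $k$ with $Z_{i1}P_1=Z_{i2}P_2$. The matrices

$$\operatorname{diag}(P_1\Gamma P_1^T,\,-P_2\Gamma P_2^T),\qquad\Gamma\text{ symmetric},$$

satisfy all the equations of subject $i$. They form a space of dimension $\binom{k+1}2$, which exceeds the number of remaining equations.

One more subject of size two would make (3.1) true, and $c(2)=1$. So Lemmas A.5, A.4, and A.3(c) give

$$2g(s)-\frac98\le\sum_ic(n_i)\le\operatorname{rank}\mathcal D_0\le2g(s)-1-\frac{(r_1-r_2)^2}4.$$

Hence $r_1=r_2=t$. Lemma A.6(i) gives the required open set, with the other $q-2s$ columns arbitrary. ∎

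**Proof of Theorem 2.** Suppose $\mathcal E_a$ is deficient, and let $\Delta'\ge\max(s,\Delta)$. By (A.1), Lemma A.2, and Lemma A.3(b),

$$M\le2g(s)-1+(s-t)(\Delta'-t)=s\Delta'-t(\Delta'-s-1)-1.\tag{A.8}$$

With $\Delta'=\max(s+1,\Delta)$, this gives $M<s\Delta'$. Part (a) now follows from Lemma A.3(a), and it implies sufficiency in (b).

For necessity, add disjoint new pairs until $M=s(s+1)-1$. Then $\mathcal E_s$ has $\binom{2s+1}2-1$ edges, so it is deficient. With $\Delta'=s$, (A.8) reads $M\le s^2+t-1$, which forces $t=s$. The kernel elements in Lemma A.3(c) are therefore nonsingular, and Lemma A.6(ii) applies. ∎

**Proof of Theorem 3.** Suppose $M\ge\binom{q+1}2$ but the generic rank is smaller than $\binom{q+1}2$. Take an extremal $(Z,H)$ and put $k=q-r$. By (A.1) and Lemma A.1(a),

$$\dim\mathcal S\ge\binom{q+1}2-qr+\binom r2+1=\binom{k+1}2+1.$$

By Lemma A.2 and $\pi\le kr$,

$$\dim\mathcal S\le k\Big(\frac{q+1}2-\frac r2\Big)=\binom{k+1}2.$$

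This is a contradiction. If $M<\binom{q+1}2$, add disjoint new pairs until equality holds. The enlarged set of equations is generically independent, and hence so is the original one.

For sharpness, take the complete bipartite graph with sides of sizes $\lceil(q+2)/2\rceil$ and $\lfloor(q+2)/2\rfloor$. For $q\ge3$ it has at most $\binom{q+1}2$ edges. The spans of the two sides share two independent vectors $x,y$. The identity $x^THy=y^THx$ is then a nontrivial linear relation among the equations. ∎

**Proof of Theorem 4.** If $n_i>q$, a kernel element is diagonal in the basis formed by the first $q$ rows of $Z_i$. The next row generically has no zero coordinate in that basis. Its orthogonality to the first $q$ rows forces the element to vanish.

Otherwise, fix generic row spaces $U_i$. Let $\mathcal Q_i$ be the space of quadratic forms on $U_i$, and let $\mathcal R\subseteq\bigoplus_i\mathcal Q_i$ be the image of the restriction map from forms on $\mathbb R^q$. Let $\ell_{i1},\ldots,\ell_{in_i}$ be the basis dual to the rows of $Z_i$.

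A form lies in $\mathcal K(Z)$ exactly when its restriction lies in the $N$-dimensional space $\mathcal L$ spanned by the $\ell_{ij}^2$. Hence

$$\operatorname{rank}\mathcal A_Z=\dim(\mathcal R+\mathcal L)-N.$$

We use the defect form of the theorem of Rado (1942). If one vector is chosen from each of $N$ nonempty subsets $A_v$ of a finite-dimensional space, the largest possible dimension of their span is

$$\min_I\Big\{\dim\operatorname{span}\bigcup_{v\in I}A_v+N-|I|\Big\}.$$

Apply this modulo $\mathcal R$, with $A_{ij}$ the set of squares of linear forms on $U_i$. The maximum is attained by generic $\ell_{ij}$, which form bases. Each $A_{ij}$ spans $\mathcal Q_i$, so the minimum is attained when $I$ consists of all measurements of the subjects outside some set $\mathcal J$. Finally,

$$\dim\Big(\mathcal R+\bigoplus_{i\notin\mathcal J}\mathcal Q_i\Big)=\binom{q+1}2-h(\mathcal J)+\sum_{i\notin\mathcal J}\binom{n_i+1}2.$$

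Adding $\sum_{i\in\mathcal J}n_i-N$ and minimizing over $\mathcal J$ gives (4.1). ∎

**Proof of Corollary 2.** The inequality $mn(n-1)\ge q(q+1)$ is necessary, so assume it. It excludes $m=1$.

Let $m\ge4$. If $n\le(q+3)/2$, Theorem 3 applies. Otherwise keep $\lfloor(q+3)/2\rfloor$ measurements per subject. At least $q(q+2)/2$ pairs remain, and Theorem 3 applies to them.

For $m\le3$ the count implies $2n>q$. The terms of (4.1) with $|\mathcal J|\le1$ are nonpositive. For $|\mathcal J|=2$, the three rules give $h=(q-n)^2$. This settles $m=2$.

For $|\mathcal J|=3$, three applications of Rule 3 replace $(q,n)$ by $(q-3,n-2)$, which preserves $b=2q-3n$. If $b\le0$, the process ends under Rule 1 with $h=0$. If $b\ge1$, it ends at $(2b,b)$, where Rule 2 gives $h=\binom b2$. So $b\le1$ is necessary when $m=3$. It is also sufficient, because it implies

$$(q-n)^2\le\frac{(q+1)^2}9\le\frac{q(q+1)}6\le\binom n2.\qquad∎$$

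**Proof of Corollary 3.** If $N=d+1$, the graph is complete. Otherwise put $q=N-d-1$. The non-edges satisfy $\Delta\le(N-d)/2=(q+1)/2$ and

$$M\le\binom N2-dN+\binom{d+1}2=\binom{q+1}2.$$

Theorem 3 gives $\rho_q(\mathcal E)=M$, and the duality stated in Section 4 completes the proof. ∎
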